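# The Mean-Squared Error of Double Q-Learning without a Unique Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng, Gupta, He, Ying and Srikant showed that Double Q-learning, with a doubled learning rate and an averaged output, has the same asymptotic mean-squared error as Q-learning. They assume that the optimal policy is unique and that both algorithms converge. We remove the first assumption, and in the tabular case also the second. Under a noise condition, we identify both errors through the invariant laws of two piecewise linear diffusions. In tabular problems whose ties come from redundant actions, we bound the difference of the errors above and below by optimal multiples of the squared bias of Q-learning. Double Q-learning is then strictly better unless the update rates differ by a factor of about 2.9 or more. For arbitrary ties, we determine the worst-case ratio of the two errors, in both directions, up to a logarithmic factor.

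## 1 Introduction

Q-learning [2] maximizes over noisy value estimates and therefore overestimates. Double Q-learning [3] counters this by letting one estimator select an action and another evaluate it. Weng et al. [1, Theorem 2] compared the two algorithms through the asymptotic mean-squared error (AMSE). They proved that, with a doubled step size, each Double Q-learning estimator has at least the AMSE of Q-learning, and their average has exactly that AMSE. The theorem requires a unique optimal policy, in which case maximization bias vanishes at the scale that the AMSE measures. Some experiments in [1] have tied optimal actions, but the theory there does not cover them.

The analysis in [1] rests on the linearization of [5] and the Lyapunov equation of [6]. The same method gives an AMSE identity for a regularized variant with several estimators [7], and finer expansions for Q-learning with a unique optimal policy appear in [8]. For Double Q-learning, finite-time upper bounds are given in [9] and underestimation is studied in [10]. The static versions of the two estimators are compared in [4]. The closest work on ties is [11, 12], which obtains steady-state limits for constant-step Q-learning and a bias of the order of the square root of the step size. Those results require a contractive mean operator, whereas the mean update of Double Q-learning is discontinuous near a tie. To our knowledge, no AMSE comparison was known in the presence of ties.

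We replace the linearization by a diffusion limit that retains the discontinuity. The weak convergence method is classical [14], and stochastic differential inclusions were obtained as limits of discontinuous stochastic approximation in [13]. Our contributions fall into two groups.

**(1) Weaker Hypotheses:** We characterize both errors under linear function approximation with ties, and recover [1, Theorem 2] as a special case. In the tabular case we prove the convergence and uniform integrability that [1] assumes.

**(2) Sharp Comparisons:** In the tabular case we show the following.

1. If ties come from redundant actions, the identity of [1] extends to a two-sided inequality with optimal constants. Under uniform visitation, Double Q-learning lowers the AMSE by between 45% and 100% of the squared bias of Q-learning.
2. With $d$ state-action pairs and effective horizon $H$, the two errors are always within a factor $dH^2$ of each other, up to a logarithm. Either algorithm can lose by a factor of order $dH^2$.

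## 2 Q-learning and Double Q-learning

Take a finite Markov decision process (MDP) with state-action space $\mathcal X=\mathcal S\times\mathcal A$, transition matrix $P$ and discount factor $\gamma\in(0,1)$. Rewards may be random with finite support. A fixed behavioral policy generates an irreducible chain $X_n=(S_n,A_n)$ on $\mathcal X$ with stationary law $\mu$. The samples $Y_n=(X_n,R_n,S_{n+1})$ then form a finite irreducible chain with stationary law $\nu$. We write $y=(x,R,s')$ for a generic sample.

The Q-function is approximated by $\phi(x)^\top\theta$ with $\theta\in\mathbb R^d$. Initial parameters are deterministic.

### 2.1 Q-learning

Let $\pi_\theta$ be the greedy policy of $\theta$ under any fixed tie-breaking rule, and set
$$T(y;\theta,\theta')=\phi(x)\big(R+\gamma\phi(s',\pi_\theta(s'))^\top\theta'-\phi(x)^\top\theta\big).$$
Q-learning with step size $g/n$ is
$$\theta_{n+1}=\theta_n+\tfrac gn\,T(Y_n;\theta_n,\theta_n).\tag{1}$$

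### 2.2 Double Q-learning

Let $\beta_n\in\{-1,1\}$ be independent fair signs, independent of the samples. Double Q-learning with step size $2g/n$ is
$$\begin{aligned}\theta^A_{n+1}&=\theta^A_n+(1+\beta_n)\tfrac gn\,T(Y_n;\theta^A_n,\theta^B_n),\\ \theta^B_{n+1}&=\theta^B_n+(1-\beta_n)\tfrac gn\,T(Y_n;\theta^B_n,\theta^A_n).\end{aligned}\tag{2}$$
Its averaged output is $\bar\theta_n=(\theta^A_n+\theta^B_n)/2$. We run (1) and (2) on the same samples.

### 2.3 Piecewise Linear Stochastic Approximation

Fix $\theta^*$ such that $b(y):=T(y;\theta^*,\theta^*)$ has mean zero under $\nu$. Define
$$\mathrm{AMSE}(\theta)=\limsup_{n\to\infty}n\,\mathbb E\|\theta_n-\theta^*\|^2,\qquad \mathrm{Bias}(\theta)=\lim_{n\to\infty}\sqrt n\,\mathbb E[\theta_n-\theta^*],$$
and likewise for $\theta^A$ and $\bar\theta$.

Let $\mathcal A^*(s)=\arg\max_a\phi(s,a)^\top\theta^*$ be the set of optimal actions, and call $s$ *tied* if $|\mathcal A^*(s)|\ge2$. Set
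$$M_s(u)=\max_{a\in\mathcal A^*(s)}\phi(s,a)^\top u,\qquad \mathcal H_s(u,v)=\mathrm{conv}\{\phi(s,a)^\top v:\ a\in\mathcal A^*(s)\text{ attains }M_s(u)\}.$$
Let $h_s(u,v)\in\mathcal H_s(u,v)$ be the value given by the first maximizer. Thus $h_s(u,u)=M_s(u)$.

Put $p_s=\mathbb E_\nu[\phi(x)\mathbf 1\{s'=s\}]$ and $\bar A_1=\mathbb E_\nu[\phi(x)\phi(x)^\top]$, and define
$$G(u,v)=\tfrac12u-g\bar A_1u+g\gamma\sum_sp_s\,h_s(u,v).$$
Let $W$ and $\tilde W$ be independent Brownian motions with covariances $\Sigma=\lim_n\frac1n\mathrm{Cov}\big(\sum_{k\le n}b(Y_k)\big)$ and $\tilde\Sigma=\mathbb E_\nu[bb^\top]$. The linearized recursions of [1] will be replaced by
$$dq=G(q,q)\,dt+g\,dW\tag{3}$$
for Q-learning, and by
$$du=G(u,v)\,dt+g\,d(W+\tilde W),\qquad dv=G(v,u)\,dt+g\,d(W-\tilde W)\tag{4}$$
for Double Q-learning. We write $\bar u=(u+v)/2$.

## 3 Main Results

We first state the assumptions and four lemmas, which are proved in the appendices.

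### 3.1 Preliminaries

**Assumption 1.** The sequences $n\|\theta_n-\theta^*\|^2$, $n\|\theta^A_n-\theta^*\|^2$ and $n\|\theta^B_n-\theta^*\|^2$ are uniformly integrable.

**Assumption 2.** For some policy $\pi$ with $\pi(s)\in\mathcal A^*(s)$ for all $s$, both matrices $\frac12I-g\bar A_1\pm g\bar A_2$ are Hurwitz, where $\bar A_2=\gamma\sum_sp_s\phi(s,\pi(s))^\top$.

**Assumption 3.** For every tied state $s$ and all $a,a'\in\mathcal A^*(s)$, the vectors $p_s$ and $\phi(s,a)-\phi(s,a')$ lie in the range of $\Sigma$.

For $t\in\mathbb R$ and $k=\max(1,\lfloor ne^t\rfloor)$, let
$$(q^n,u^n,v^n)(t)=\sqrt k\,(\theta_k-\theta^*,\ \theta^A_k-\theta^*,\ \theta^B_k-\theta^*).$$

**Lemma 1.** *Under Assumption 1, every subsequence of $(q^n,u^n,v^n)$ has a further subsequence that converges in law, uniformly on compact intervals. First and second moments converge at each time. The limit $(q,u,v)$ is continuous, is bounded in $L^2$ over $t\in\mathbb R$, and is a weak solution of*
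$$du=\Big[\tfrac12u-g\bar A_1u+g\gamma\sum_y\nu(y)\phi(x)\eta_y(t)\Big]dt+g\,d(W+\tilde W),\qquad\eta_y(t)\in\mathcal H_{s'}(u(t),v(t)).\tag{5}$$
*The same inclusion holds with $(u,v,W+\tilde W)$ replaced by $(v,u,W-\tilde W)$ and by $(q,q,W)$. If $\ell^\top\Sigma\ell>0$, then almost surely $\ell^\top u$ and $\ell^\top v$ vanish only on a null set of times.*

We call any such $(q,u,v)$ a *limit process*. Every limit process satisfies $\mathbb E\|q(t)\|^2\le\mathrm{AMSE}(\theta)$ for all $t$, and some limit process attains equality at $t=0$. The same is true of $u$ and $\bar u$ with the corresponding errors.

**Lemma 2.** *Let $L$ be Hurwitz, $\sigma$ a matrix, and $\varphi$ a Borel function of at most linear growth. All weak solutions on $\mathbb R$ of*
$$dU=LU\,dt+\sigma\big(\varphi(U)\,dt+dB\big),\qquad B\text{ a standard Brownian motion},$$
*for which $\{U(t)\}_{t\in\mathbb R}$ is tight have the same marginal law at all times. If such a solution exists, this law is the unique invariant law.*

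By the *tabular case* we mean that the features are the standard basis of $\mathbb R^{\mathcal X}$, that $\theta^*=Q^*$, and that
$$g\,\mu_{\min}(1-\gamma)>\tfrac12 .$$
This is the usual condition for a $1/n$ rate [5].

**Lemma 3.** *In the tabular case, Assumptions 1 and 2 hold.*

In the tabular case $b(Y_n)$ is a martingale difference sequence. Hence $\Sigma=\tilde\Sigma=\mathrm{diag}(\mu_x\sigma_x^2)$, where $\sigma_x^2$ is the variance of $R+\gamma\max_aQ^*(s',a)$ given $x$. Define
$$r_x=g\mu_x-\tfrac12,\quad\gamma_x=\frac{\gamma g\mu_x}{r_x}\in(\gamma,1),\quad z_x^2=\frac{g^2\mu_x\sigma_x^2}{2r_x},\quad H=\frac1{1-\max_x\gamma_x},\quad\kappa=\frac{r_{\max}}{r_{\min}}.$$
We call $r_x$ the *rate* of $x$. If $g\mu_{\min}(1-\gamma)>1$, as in [1], then $1\le(1-\gamma)H\le2$.

Let $K_xf(t)=\int_0^\infty r_xe^{-r_x\tau}f(t-\tau)\,d\tau$. These operators commute and do not increase the norm $\|f\|_*=\sup_t(\mathbb Ef(t)^2)^{1/2}$. Integrating (5) from $-\infty$ gives
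$$q_x=Z_x+\gamma_xK_xF_x,\qquad u_x=Z^A_x+\gamma_xK_xF^A_x,\qquad v_x=Z^B_x+\gamma_xK_xF^B_x,\tag{6}$$
where
$$F_x=\sum_sP(x,s)M_s(q),\qquad F^A_x\in\sum_sP(x,s)\mathcal H_s(u,v),\qquad F^B_x\in\sum_sP(x,s)\mathcal H_s(v,u).$$
Here $Z^A=Z+\tilde Z$ and $Z^B=Z-\tilde Z$, and the $Z_x,\tilde Z_x$ are independent centered Ornstein–Uhlenbeck processes with covariance $z_x^2e^{-r_x|t|}$. In particular, $Z^A$ and $Z^B$ are independent.

The last ingredient compares a maximum with its double estimate. Let $\psi(\rho)=\sqrt{1-\rho^2}-\rho^2$.

**Lemma 4.** *Let $(\xi,\xi')$ and $(\zeta,\zeta')$ be independent jointly Gaussian pairs of standard normal vectors in $\mathbb R^k$, each with cross-covariance $\rho I$, where $0\le\rho<1$. For $z_1,\dots,z_k>0$ put*
$$h(\xi)=\max_az_a\xi_a,\qquad m=\mathbb Eh(\xi),\qquad\bar h(\xi,\zeta)=\frac{\nabla h(\xi)^\top\zeta+\nabla h(\zeta)^\top\xi}{\sqrt2}.$$
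*Then*
$$m^2\psi(\rho)\le\mathbb E[h(\xi)h(\xi')]-\mathbb E[\bar h(\xi,\zeta)\bar h(\xi',\zeta')]\le m^2,$$
*with equality on the left when $k=2$.*

### 3.2 Comparison of Q-learning and Double Q-learning

**Theorem 1.** *Let Assumptions 1–3 hold.*

1. *Equations (3) and (4) have unique invariant laws. The errors $\sqrt n(\theta_n-\theta^*)$ and $\sqrt n(\theta^A_n-\theta^*,\theta^B_n-\theta^*)$ converge to them in distribution and in second moments. Under these laws,*
$$\mathrm{AMSE}(\theta)=\mathbb E\|q\|^2,\qquad\mathrm{AMSE}(\bar\theta)=\mathbb E\|\bar u\|^2,\qquad\mathrm{AMSE}(\theta^A)=\mathrm{AMSE}(\bar\theta)+\tfrac14\mathbb E\|u-v\|^2.$$
2. *If no state is tied, then $n\,\mathbb E\|\bar\theta_n-\theta_n\|^2\to0$. In particular, $\mathrm{AMSE}(\theta^A)\ge\mathrm{AMSE}(\bar\theta)=\mathrm{AMSE}(\theta)$.*

We say that ties are *redundant* if, at each tied state, the optimal pairs $x$ have the same $P(x,\cdot)$, the same $\mu_x$, and $\sigma_x>0$. Their number and their reward variances are otherwise unrestricted. Define
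$$\Psi(\kappa)=\int_0^1\kappa\rho^{\kappa-1}\psi(\rho)\,d\rho .$$
This function is strictly decreasing, with $\Psi(0+)=1$, $\Psi(1)=\frac\pi4-\frac13$, $\Psi(2)=\frac16$ and $\Psi(3)=\frac{3\pi}{16}-\frac35<0$. Let $\kappa^*\approx2.9$ be its zero.

**Theorem 2.** *In the tabular case with redundant ties, the errors and biases exist as limits, $\mathrm{Bias}(\bar\theta)=0$, and*
$$\Psi(\kappa)\,\|\mathrm{Bias}(\theta)\|^2\ \le\ \mathrm{AMSE}(\theta)-\mathrm{AMSE}(\bar\theta)\ \le\ \|\mathrm{Bias}(\theta)\|^2.\tag{7}$$
*Moreover, $\mathrm{Bias}(\theta)\ne0$ exactly when some state is tied. The constant $\Psi(\kappa)$ is optimal for every $\kappa\ge1$, and the constant $1$ on the right is optimal.*

Below, $c$ and $C$ are positive absolute constants whose values may change from line to line.

**Theorem 3.** *In the tabular case, with no condition on ties or noise, the following hold.*

1. *$n\,\mathbb E\|(\bar\theta_n-\theta_n)^+\|^2\to0$, where the positive part is taken coordinatewise.*
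2. *Each of $\mathrm{AMSE}(\theta)$ and $\mathrm{AMSE}(\bar\theta)$ is at most $CdH^2\log(2d\kappa)$ times the other.*
3. *For every $\gamma\in[\frac12,1)$ and $N\ge2$, there are two instances with deterministic rewards, $3N\le d\le3N+12$, $g\mu_{\min}(1-\gamma)>1$ and $\log\kappa\le C\log(dH)$, in which respectively*
$$\mathrm{AMSE}(\theta)\ge c\,dH^2\max\{\mathrm{AMSE}(\theta^A),\mathrm{AMSE}(\bar\theta)\}>0,\qquad\mathrm{AMSE}(\bar\theta)\ge c\,dH^2\,\mathrm{AMSE}(\theta)>0.$$

**Remark 1.** Theorem 1 contains [1, Theorem 2]. Assumption 1 is Assumption 6 in the appendix of [1]. Without ties, Assumption 3 is vacuous, and Assumption 2 reads $g>g_0/2$ for the threshold $g_0$ used there. Part 2 strengthens the conclusion, since the two outputs themselves agree to leading order.

**Remark 2.** By Theorem 2, one redundant tie makes averaged Double Q-learning strictly better whenever $\kappa<\kappa^*$. For every $\kappa>\kappa^*$ it can be strictly worse. By Theorem 3, both conclusions of [1, Theorem 2] can fail by unbounded factors under ties. What holds in every MDP is that the averaged output lies below the Q-learning iterate to leading order.

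**Proof of Theorem 1:** Take a limit process. By Assumption 3, every nonzero difference $\ell$ of features of tied actions has $\ell^\top\Sigma\ell>0$. By Lemma 1, the sets $\mathcal H_s(u,v)$ and $\mathcal H_s(v,u)$ are therefore singletons at almost all times. So (3) and (4) hold. Write
$$G(u,v)=(\tfrac12I-g\bar A_1)u+g\bar A_2v+g\gamma\sum_{s\text{ tied}}p_s\big(h_s(u,v)-\phi(s,\pi(s))^\top v\big).$$
The last term has linear growth and lies in $\mathrm{ran}\,\Sigma$.

If $\ell^\top\tilde\Sigma\ell=0$, then $\ell^\top b\equiv0$. Hence $\mathrm{ran}\,\Sigma\subseteq\mathrm{ran}\,\tilde\Sigma$, and the range of the noise in (4) contains $\mathrm{ran}\,\Sigma\times\mathrm{ran}\,\Sigma$. In the coordinates $u\pm v$, the linear part of (4) is block diagonal, with the two blocks of Assumption 2. Lemma 2 thus applies to both equations. It shows that the laws of $q(0)$ and $(u(0),v(0))$ do not depend on the subsequence.

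By uniqueness, the invariant law of (4) is symmetric in $u$ and $v$. The parallelogram identity then completes part 1.

Without ties, $\frac d{dt}(\bar u-q)=(\frac12I-g\bar A_1+g\bar A_2)(\bar u-q)$. A solution that is bounded in $L^2$ on all of $\mathbb R$ must vanish, which gives part 2. ∎

**Proof of Theorem 2:** Take a limit process. Since $\sigma_x>0$ at tied pairs, the sets $\mathcal H_s$ in (6) are singletons at almost all times. By redundancy, each filtered term in (6) is the same for all optimal pairs at a given state. The Gaussian terms alone therefore decide the greedy actions. Put
$$f_s=M_s(Z),\qquad\bar f_s=\tfrac12\big(h_s(Z^A,Z^B)+h_s(Z^B,Z^A)\big).$$
For any optimal policy $\pi$, (6) becomes
$$(q-Z)_x=\gamma_xK_x\sum_sP(x,s)\big(f_s+(q-Z)_{(s,\pi(s))}\big),$$
and the same equation holds with $(\bar u,\bar f)$ in place of $(q,f)$. Iterating it converges in $\|\cdot\|_*$, and gives
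$$q_x(0)=Z_x(0)+\sum_sc_{xs}\!\int f_s(-t)\,\lambda_{xs}(dt),\qquad\bar u_x(0)=Z_x(0)+\sum_sc_{xs}\!\int\bar f_s(-t)\,\lambda_{xs}(dt).\tag{8}$$
Here $c_{xs}\ge\gamma P(x,s)$. Every term of the iteration starts with $K_x$, so $\lambda_{xs}$ is the law of an exponential variable of rate $r_x$ plus an independent nonnegative variable. The same iteration expresses $u$ and $v$ through $Z^A$ and $Z^B$. All limit processes thus have the same law, and the limits exist.

The pairs $(f_s,\bar f_s)$ are independent across states. Independence of $Z^A$ and $Z^B$ gives $\mathbb E\bar f_s=0$. The mean $m_s=\mathbb Ef_s$ is positive if $s$ is tied, and zero otherwise. Hence $\mathrm{Bias}(\bar\theta)=0$ and $\mathrm{Bias}(\theta)_x=\sum_sc_{xs}m_s$. Every state has a predecessor, so the latter vector is nonzero exactly when there is a tie.

We next check that the cross terms agree when we square the two expressions in (8). If $x$ is an optimal pair at $s$, then
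$$\mathbb E[Z_x(0)f_s(t)]=z_x^2e^{-r_x|t|}\,\mathbb P\big(Z_x(t)=f_s(t)\big)=\mathbb E[Z_x(0)\bar f_s(t)].$$
The first equality is Gaussian integration by parts. The second follows from $Z=(Z^A+Z^B)/2$ and the independence of $Z^A$ and $Z^B$. For other $x$, both expectations vanish.

Let $r_s$ be the common rate of the optimal pairs at $s$, and let $\tau_{xs},\tau'_{xs}$ be independent with law $\lambda_{xs}$. We obtain
$$\mathbb Eq_x^2-\mathbb E\bar u_x^2=\sum_{s\ne s'}c_{xs}c_{xs'}m_sm_{s'}+\sum_{s\text{ tied}}c_{xs}^2\,\mathbb E\,\Delta_s\big(e^{-r_s|\tau_{xs}-\tau'_{xs}|}\big),\tag{9}$$
where $\Delta_s(e^{-r_s|t|})=\mathbb E[f_s(0)f_s(t)]-\mathbb E[\bar f_s(0)\bar f_s(t)]$. Lemma 4 gives $m_s^2\psi\le\Delta_s\le m_s^2$. The upper bound in (7) follows by summing over $x$.

For the lower bound, $\tau_{xs}-\tau'_{xs}$ is a Laplace variable of rate $r_x$ plus an independent shift. Among intervals of a given length, the centered one has the largest Laplace probability. Therefore
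$$\mathbb P(|\tau_{xs}-\tau'_{xs}|\le t)\le1-e^{-r_xt}\le1-e^{-\kappa r_st}.$$
So $e^{-r_s|\tau_{xs}-\tau'_{xs}|}$ is stochastically smaller than a variable with density $\kappa\rho^{\kappa-1}$ on $[0,1]$. As $\psi$ is decreasing, the last expectation in (9) is at least $m_s^2\Psi(\kappa)$. The off-diagonal terms are nonnegative and $\Psi\le1$, so (9) is at least $\Psi(\kappa)(\sum_sc_{xs}m_s)^2$. This proves (7). Optimality of the constants is shown in Section 4.1. ∎

**Proof of Theorem 3:** Take a limit process. Suppose that $a$ attains $M_s(u)$ and $a'$ attains $M_s(v)$. Then
$$v_{(s,a)}+u_{(s,a')}\le v_{(s,a)}+u_{(s,a)}\le2M_s(\bar u).$$
Consequently,
$$\tfrac12(F^A_x+F^B_x)\le\sum_sP(x,s)M_s(\bar u).\tag{10}$$
Let $m=\max_x(\bar u_x-q_x)^+$, which is absolutely continuous by (6). Differentiating a maximal coordinate and using (10) gives $\dot m\le-r_{\min}m/H$ almost everywhere. Since $\|m\|_*<\infty$, integration from $-\infty$ gives $m=0$. Part 1 follows by uniform integrability.

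For part 2, let $z=\max_xz_x$. By (6) and (10), $Z_x^-\le|\bar u_x|+K_x\|\bar u\|_\infty$. Taking $L^2$ norms gives $z/\sqrt2\le2\,\mathrm{AMSE}(\bar\theta)^{1/2}$. The same argument applies to $q$, so
$$\min\{\mathrm{AMSE}(\theta),\mathrm{AMSE}(\bar\theta)\}\ge z^2/8.\tag{11}$$

For an upper bound, put $U=(q,u,v)$ and $Z^U=(Z,Z^A,Z^B)$. Now let $m=\|U-Z^U\|_\infty$ and $\Gamma=\|Z^U\|_\infty$. All of $F_x,F^A_x,F^B_x$ are bounded in absolute value by $m+\Gamma$. Hence $\dot m\le r_x(\Gamma-m/H)$ almost everywhere, where $x$ is a maximal coordinate. For any level $\ell\ge0$ this yields
$$\tfrac d{dt}(m-H\ell)^+\le r_{\max}(\Gamma-\ell)^+-\tfrac{r_{\min}}H(m-H\ell)^+,$$
and so $\|(m-H\ell)^+\|_*\le H\kappa\|(\Gamma-\ell)^+\|_*$.

If $z=0$, this gives $U=0$. Otherwise $\mathbb P(\Gamma>t)\le5d\,e^{-t^2/4z^2}$, whence $\|(\Gamma-\ell)^+\|_*^2\le20dz^2e^{-\ell^2/4z^2}$. Taking $\ell=2z\sqrt{\log(2d\kappa^2)}$, we get
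$$\big\|\,\|U\|_\infty\big\|_*\le CHz\sqrt{\log(2d\kappa)}.\tag{12}$$
Together, (11) and (12) prove part 2. Part 3 is proved in Sections 4.2–4.4. ∎

## 4 Examples

### 4.1 The Constants in Theorem 2

For the lower constant, take states $o,1,2$, each with two actions chosen uniformly.

- At $o$, both actions pay $0$ and lead to a uniform state in $\{1,2\}$.
- At states $1$ and $2$, both actions lead to $o$ with probability $p$, and otherwise to a uniform state in $\{1,2\}$. The first action pays $1$ at state $1$ and $-1$ at state $2$. The second pays $-2$.

The optimal values are $(0,1,-1)$. The only tie is at $o$, and it is redundant. For $j=1,2$ we have $\mu_{(o,a)}=2p\,\mu_{(j,a)}$.

Choose $2p=3/(2\kappa+1)$, and choose $g$ so that $g\mu_{(o,a)}=3/2$. The rates are then $1$ at $o$ and $\kappa$ elsewhere. Let $\gamma\to0$. For the four pairs at states $1$ and $2$, $c_{xo}$ has exact order $\gamma$, and $\lambda_{xo}$ converges to the exponential law of rate $\kappa$. For the two pairs at $o$, $c_{xo}=O(\gamma^2)$. Lemma 4 gives $\Delta_o=m_o^2\psi$, so by (9),
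$$\frac{\mathrm{AMSE}(\theta)-\mathrm{AMSE}(\bar\theta)}{\|\mathrm{Bias}(\theta)\|^2}\longrightarrow\Psi(\kappa).$$

For the upper constant, take one state with two equally likely actions, each paying a fair random sign. Then $\lambda_{xs}$ is the law of a geometric sum of exponentials, so it is exponential with rate $r_x/H$. The ratio above equals $\Psi(1/H)$, which tends to $1$ as $H\to\infty$.

### 4.2 A Construction with Three Rates

Fix $\gamma\in[\frac12,1)$ and $N\ge2$. Let $\Lambda=C_0N/(1-\gamma)^4$ for a large absolute constant $C_0$. Call a pair *slow*, *medium* or *fast* if its rate is $\Lambda^i/(1-\gamma)$ with $i=0,1$ or $2$, respectively. Write $K_i$ and $\gamma_i$ for the corresponding $K_x$ and $\gamma_x$.

Both instances of Theorem 3 have three actions per state, and contain states $1,\dots,N$ and a hub $o$.

- Each state $j\le N$ has one slow action, which leads to $o$. It pays $1$ if $j=1$ and $-1$ if $j=2$.
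- A *noisy action* is a medium action that leads to state $1$ or $2$ with equal probability.
- Every action not described here or below is a *reset*. It pays $-2$ and leads to a uniformly random state.
- All other rewards are $0$.

The optimal values will be $1$ and $-1$ at states $1$ and $2$, and $0$ elsewhere. The resets are exactly the suboptimal actions. When a state has one optimal pair, we index that pair by the state.

The prescribed rates can be realized along one trajectory. Give each optimal pair the weight $r_x+\frac12$, and let $J$ be the total of these weights. Let $\mathrm{in}(s)$ and $\mathrm{out}(s)$ be the weights that these pairs carry into and out of $s$. Split the weight $3J+\mathrm{in}(s)-\mathrm{out}(s)\in[2J,4J]$ equally among the resets at $s$. Every state then receives $3J$ from resets, so inflow equals outflow.

Choose actions in proportion to their weights, and let $g$ be the sum of all weights. Then $g\mu_x$ is the weight of $x$. It follows that $g\mu_{\min}(1-\gamma)>1$, $H\le2/(1-\gamma)$ and $\kappa\le CN\Lambda^2$.

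Only noisy actions and resets have $\sigma_x>0$. Noisy actions have $z_x=z$, and resets have $z_x^2\le2z^2/|\mathcal S|$. By (6) and Cauchy–Schwarz,
$$\sum_{x\text{ reset}}\|q_x\|_*^2\le8z^2+4\sum_{x\text{ optimal}}\|q_x\|_*^2.\tag{13}$$
The same holds with $u$ on one side and $v$ on the other.

### 4.3 Maximization Bias of Q-learning

Give the hub two noisy actions. This tie is redundant. The coordinates $q_j$ coincide for all $j\le N$, as do the $u_j$ and the $v_j$. By (6),
$$q_j=\gamma_0K_0\big(M_o(Z)+\gamma_1K_1q_j\big),\qquad u_j=\gamma_0K_0\big(h_o(Z^A,Z^B)+\gamma_1K_1u_j\big).$$
Since $\mathbb EM_o(Z)=z/\sqrt\pi$, we have $\mathbb Eq_j\ge\gamma z/(\sqrt\pi(1-\gamma^2))$. Thus $\mathrm{AMSE}(\theta)\ge cNH^2z^2$.

The process $h_o(Z^A,Z^B)$ is centered, and its covariance is at most $2z^2e^{-\Lambda|t|/(1-\gamma)}$. Hence $\|K_0h_o(Z^A,Z^B)\|_*^2\le2z^2/\Lambda$ and $\|u_j\|_*^2\le2H^2z^2/\Lambda$. The same bound holds for $v_j$, and the hub coordinates of $u$ and $v$ have norm at most $Cz$. By (13), both $\mathrm{AMSE}(\theta^A)$ and $\mathrm{AMSE}(\bar\theta)$ are at most $Cz^2$. This is the first instance.

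### 4.4 Minimization Bias of Double Q-learning

Now add three states. A source $w$ has one noisy action. A relay has one fast action, which leads to $w$. A sink has one slow self-loop.

The hub now has two fast actions. The first leads to $w$ with probability $\gamma_2$, and otherwise to the sink. The second leads to the relay. By (6), the sink coordinates vanish, and the hub coordinates are
$$q_o=\gamma_2^2(K_2q_w,\,K_2^2q_w),\qquad u_o=\gamma_2^2(K_2v_w,\,K_2^2u_w),\qquad v_o=\gamma_2^2(K_2u_w,\,K_2^2v_w).$$
The two routes to $w$ differ in length by one, so they read from different estimators.

Write $f\approx f'$ if $\|f-f'\|_*\le Cz/\sqrt\Lambda$, with $C$ independent of $C_0$. Direct calculation gives
$$\|(I-K_2)Z_w\|_*^2=\|K_0Z_w\|_*^2=\frac{z^2}{1+\Lambda},\qquad(I-K_2)K_1=\Lambda^{-1}K_2(I-K_1).$$
By (12), every coordinate has norm at most $Cz\sqrt\Lambda$. Applying these facts to (6) at $w$ shows that $K_2q_w\approx q_w$, and likewise for $u_w$ and $v_w$. Therefore
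$$q_o\approx\gamma_2^2(q_w,q_w),\qquad u_o\approx\gamma_2^2(v_w,u_w),\qquad v_o\approx\gamma_2^2(u_w,v_w).\tag{14}$$

For Q-learning, the $q_j$ coincide and $q_j\approx\gamma_0\gamma_1\gamma_2^2K_0K_1q_j$. Thus $\|q_j\|_*\le CHz/\sqrt\Lambda$. The remaining optimal coordinates have norm at most $Cz$, so (13) gives $\mathrm{AMSE}(\theta)\le Cz^2$.

For Double Q-learning, let $\varepsilon(t)$ be the largest error in the last two relations of (14). An action that maximizes $u_o$ is evaluated by $v_o$, whose entries are reversed. Hence every element of $\mathcal H_o(u,v)$ is within $3\varepsilon$ of $\gamma_2^2\min(u_w,v_w)$. The same is true of $\mathcal H_o(v,u)$.

Put $f=\gamma_0\gamma_2^2K_0\min(u_w,v_w)$. Then $u_j\approx f\approx v_j$ for all $j\le N$, and consequently
$$f\approx\gamma_0\gamma_2^2K_0\big(Z_w-|\tilde Z_w|+\gamma_1K_1f\big).$$
Taking expectations and then the supremum over $t$ gives
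$$(1-\gamma_0\gamma_1\gamma_2^2)\sup_t\mathbb Ef(t)\le-\gamma^3z\sqrt{2/\pi}+Cz/\sqrt\Lambda .$$
The factor on the left lies in $(0,4(1-\gamma)]$. For large $C_0$ we get $\mathbb E\bar u_j\le-cHz$ for every $j\le N$, so $\mathrm{AMSE}(\bar\theta)\ge cNH^2z^2$. This is the second instance. In both instances the errors are positive by (11), which completes the proof of Theorem 3.

## 5 Conclusion

The equality between the errors of Q-learning and averaged Double Q-learning is the zero-bias case of a more general comparison. With redundant ties and balanced rates, Double Q-learning strictly lowers the error. Ties between routes of different lengths can reverse the ordering by a factor of order $dH^2$.

Three limitations remain. With function approximation we assume uniform integrability, as [1] does. If ties are not redundant and Assumption 3 fails, we do not show that the upper limit defining the AMSE is a limit. Finally, the two sides of Theorem 3 differ by a logarithmic factor.

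## Appendix A: Diffusion Approximation Results

In this appendix, constants may depend on the instance. Let $\mathcal F_k=\sigma(Y_j,\beta_j:j\le k)$. We use the standard Poisson equation decomposition [15]: for every function $f$ of the finite irreducible chain,
$$f(Y_k)-\mathbb E_\nu f=D_k+\hat f(Y_{k-1})-\hat f(Y_k),\tag{15}$$
where $\hat f$ is bounded and the $D_k$ are bounded martingale differences.

Define $\delta_s(\theta,\theta')=\phi(s,\pi_\theta(s))^\top\theta'-\max_a\phi(s,a)^\top\theta^*$. Then
$$T(y;\theta,\theta')=b(y)+\phi(x)\big(\gamma\delta_{s'}(\theta,\theta')-\phi(x)^\top(\theta-\theta^*)\big),\tag{16}$$
$$|\delta_s(\theta,\theta')|\le\max_x|\phi(x)^\top(\theta-\theta^*)|+\max_x|\phi(x)^\top(\theta'-\theta)|.\tag{17}$$

### A.1 Limit Processes

**Proof of Lemma 1:** Let $W^n(t)$ and $\tilde W^n(t)$ be the sums of $k^{-1/2}b(Y_k)$ and $k^{-1/2}\beta_kb(Y_k)$ from $k=n$ to $\lfloor ne^t\rfloor-1$, with the usual sign convention for $t<0$. By (15) and summation by parts, the increments of $W^n$ on a compact interval are within $O(n^{-1/2})$ of those of a martingale.

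The martingale differences $D_k$ and $\beta_kb(Y_k)$ are bounded and conditionally uncorrelated. By the ergodic theorem, their conditional covariances average to $\Sigma$ and $\tilde\Sigma$. Martingales with uniformly vanishing jumps, whose predictable covariations converge to a linear function of time, converge to Brownian motion [16, Theorem 7.1.4]. Hence $(W^n,\tilde W^n)\Rightarrow(W,\tilde W)$.

We treat $u^n$; the arguments for $v^n$ and $q^n$ are the same. At $k=\lfloor ne^t\rfloor$, put
$$\chi^n_y(t)=(1+\beta_k)\mathbf 1\{Y_k=y\},\qquad\delta^n_s(t)=\sqrt k\,\delta_s(\theta^A_k,\theta^B_k).$$
By (15), $\int_0^t\chi^n_y\to\nu(y)t$ locally uniformly in probability. Multiplying (2) by $\sqrt{k+1}$ at step $k$, using (16), and summing gives
$$u^n(t)-u^n(0)=\int_0^t\Big[\tfrac12u^n+g\sum_y\chi^n_y\,\phi(x)\big(\gamma\delta^n_{s'}-\phi(x)^\top u^n\big)\Big]d\tau+g(W^n+\tilde W^n)(t)+\mathrm{err}^n(t).\tag{18}$$
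On $[-t_0,t_0]$ the error is $O(n^{-1/2})(1+\sup\|(u^n,v^n)\|)$, with the supremum over that interval.

The values at time $-t_0$ are tight by Assumption 1. By (17) and Gronwall's inequality, the supremum is tight too. The integrals in (18), including $I^n_y(t)=\int_0^t\chi^n_y\delta^n_{s'}$, thus have tight Lipschitz constants. All these processes are therefore jointly tight with continuous limits. Pass to a subsequence, and use Skorokhod's representation to make the convergence almost sure.

It remains to identify $I_y=\lim I^n_y$. On compact intervals, $\theta^A_k\to\theta^*$ uniformly. For large $n$, the greedy action therefore lies in $\mathcal A^*(s)$ and attains $M_s(u^n)$, so $\delta^n_s\in\mathcal H_s(u^n,v^n)$.

The map $\mathcal H_s$ is upper semicontinuous. Given $t$ and $\varepsilon>0$, there is thus a neighborhood of $t$ on which, for large $n$, $\delta^n_{s'}$ stays within $\varepsilon$ of the interval $\mathcal H_{s'}(u(t),v(t))$. Since $\chi^n_y\ge0$ and $\int_0^t\chi^n_y\to\nu(y)t$, the difference quotients of $I_y/\nu(y)$ near $t$ also lie within $\varepsilon$ of that interval. Hence $\eta_y=\dot I_y/\nu(y)\in\mathcal H_{s'}(u,v)$ almost everywhere, and (18) converges to (5).

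The martingale increments above are bounded in $L^2$ and have mean zero given the past of all the processes. This property passes to the limit. By Lévy's characterization, $(W,\tilde W)$ is a Brownian motion in the joint filtration. The moment statements follow from Assumption 1.

Finally, if $\ell^\top\Sigma\ell>0$, then $\ell^\top u$ and $\ell^\top v$ are continuous semimartingales whose quadratic variation is a positive multiple of time. By the occupation time formula, they spend zero time at $0$. ∎

### A.2 Uniqueness of the Limit Law

We use Girsanov's theorem in the following form [17, Corollary 3.5.16 and §5.3.B], [18, Theorem 7.7]. Let $\alpha$ be a progressively measurable path functional with $\|\alpha(t,\xi)\|\le C(1+\sup_{\tau\le t}\|\xi(\tau)\|)$. Then $d\xi=\alpha(t,\xi)dt+dB$ has a weak solution on a compact interval, unique in law. Its density with respect to Wiener measure is $\exp(\int\alpha^\top d\xi-\frac12\int\|\alpha\|^2dt)$.

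**Proof of Lemma 2:** Given $U(0)=a$, let $\xi=B+\int\varphi(U)dt$. Then $U(t)=e^{Lt}a+\int_0^te^{L(t-\tau)}\sigma\,d\xi$ is a functional of $\xi$ of linear growth. The result above shows that all solutions evolve by the same transition kernels $P_t$.

Let $E$ be the smallest $L$-invariant subspace containing $\mathrm{ran}\,\sigma$. Modulo $E$, we have $U(t)=e^{L\tau}U(t-\tau)$. Letting $\tau\to\infty$ shows that tight solutions stay in $E$.

We claim that for each compact $\mathcal K\subset E$ there is $\varepsilon>0$ such that
$$d_{\rm TV}(P_1(a,\cdot),P_1(a',\cdot))\le1-\varepsilon\qquad\text{for all }a,a'\in\mathcal K.\tag{19}$$
Let $\mathcal N_a$ be the law of $U(1)$ when $\varphi=0$. It is a nondegenerate Gaussian on $E$, with covariance independent of $a$. So $\mathcal N_0(A)\ge\frac12$ implies $\mathcal N_a(A)\ge c_{\mathcal K}>0$ for all $a\in\mathcal K$.

The relative entropy of Wiener measure with respect to the law of $\xi$ on $[0,1]$ is the Wiener expectation of $\frac12\int_0^1\|\varphi(U)\|^2dt$. It is at most some $C_{\mathcal K}$. By data processing,
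$$\mathcal N_a(A)\log\frac1{P_1(a,A)}\le C_{\mathcal K}+\log2 .$$
Thus $P_1(a,A)\ge\varepsilon$ whenever $\mathcal N_0(A)\ge\frac12$. Every set or its complement has this property, which proves (19).

Now let $\nu_t,\nu'_t$ be the marginals of two tight solutions. The distance $d_t=d_{\rm TV}(\nu_t,\nu'_t)$ is nonincreasing. Suppose that $d_{t_0}=\delta>0$, and choose $\mathcal K$ to carry all but $\delta/2$ of every marginal. For $t\le t_0$, the positive and negative parts of $\nu_t-\nu'_t$ each give $\mathcal K$ mass at least $\delta/2$. By (19), $d_{t+1}\le d_t-\varepsilon\delta/2$ for all $t\le t_0$. This contradicts $d_t\le1$ as $t\to-\infty$.

So the marginals agree. Comparing a solution with its time shifts shows that they are constant in time. Any invariant law yields a tight stationary solution, so it equals this law. ∎

### A.3 Moment Bounds in the Tabular Case

**Lemma 5.** *In the tabular case, let $e_n\in\mathbb R^{\mathcal X}$ be uniformly bounded and $\mathcal F_{n-1}$-measurable, with*
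$$e_{n+1}(x)=e_n(x)+\tfrac gn\big[\mathbf 1\{X_n=x\}(f_n-e_n(x))+\xi_n(x)\big],\qquad|f_n|\le\gamma\|e_n\|_\infty+\varepsilon_n .$$
*Suppose that the $\xi_n$ are bounded martingale differences, and that the $\varepsilon_n\ge0$ are bounded with $\|\varepsilon_n\|_{L^4}=O(n^{-1/2})$. Then $w_n=\|e_n\|_\infty$ satisfies $\|w_n\|_{L^4}=O(n^{-1/2})$.*

**Proof of Lemma 5:** For either sign,
$$\pm e_{n+1}(x)\le\pm e_n(x)+\tfrac gn\big[\mu_x(\gamma w_n\mp e_n(x))+\varepsilon_n+\xi^\pm_n(x)\big],$$
where $\xi^\pm_n(x)=\pm\xi_n(x)+(\mathbf 1\{X_n=x\}-\mu_x)(\gamma w_n\mp e_n(x))$. The last factor is bounded, predictable, and changes by $O(1/n)$ per step. By (15) and summation by parts, $\sum_{k=m}^{n-1}\frac gk\xi^\pm_k(x)$ is a martingale with increments $O(1/k)$, plus $O(1/m)$. Let $N_m$ be the supremum of its absolute value over $n\ge m$, $x$ and both signs. Burkholder's inequality gives $\|N_m\|_{L^4}=O(m^{-1/2})$.

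Fix $m\ge g$. Let $y_n$ be the maximum of $0$ and all the numbers $\pm e_n(x)-\sum_{k=m}^{n-1}\frac gk\xi^\pm_k(x)$. Then $y_m=w_m$ and $w_n\le y_n+N_m$. With $\lambda=g\mu_{\min}(1-\gamma)$, the inequality above yields
$$y_{n+1}\le(1-\lambda/n)\,y_n+\tfrac gn(2N_m+\varepsilon_n).$$
It follows that
$$\|w_{2m}\|_{L^4}\le2^{-\lambda}\|w_m\|_{L^4}+Cm^{-1/2},\qquad\max_{m\le n\le2m}\|w_n\|_{L^4}\le\|w_m\|_{L^4}+Cm^{-1/2}.$$
Since $\lambda>\frac12$, iteration over dyadic blocks proves the lemma. ∎

**Proof of Lemma 3:** Assumption 2 follows from Gershgorin's theorem, since $\frac12-g\mu_x(1-\gamma)<0$ for all $x$.

For $n\ge2g$, each update is a convex combination of an old entry and a target. The target is bounded by $\max|R|+\gamma$ times the largest absolute entry. All iterates are therefore uniformly bounded. By (16) and (17), Lemma 5 applies to $\theta_n-\theta^*$ with $\varepsilon_n=0$.

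For Double Q-learning we first bound the difference of the estimators, as in [3, 9]. Let $e_n=\theta^A_n-\theta^B_n$, and let $a$ and $a'$ be greedy at $S_{n+1}$ for $\theta^A_n$ and $\theta^B_n$. The terms of (2) that contain $\beta_n$ are bounded martingale differences. So $e_n$ has the form in Lemma 5, with
$$f_n=\gamma\big(\theta^B_n(S_{n+1},a)-\theta^A_n(S_{n+1},a')\big).$$
Greediness gives $-\gamma e_n(S_{n+1},a)\le f_n\le-\gamma e_n(S_{n+1},a')$, so we may again take $\varepsilon_n=0$.

By (17), Lemma 5 now applies to $\theta^A_n-\theta^*$ and $\theta^B_n-\theta^*$ with $\varepsilon_n=\|\theta^A_n-\theta^B_n\|_\infty$. All three scaled errors are bounded in $L^4$, which gives Assumption 1. ∎

## Appendix B: A Gaussian Inequality for the Double Estimator

**Proof of Lemma 4:** The function $h$ is convex, Lipschitz and positively homogeneous. Its distributional Hessian is a positive semidefinite matrix of measures. By Gaussian integration by parts, $J=\mathbb E[\nabla h(\xi)\xi^\top]$ is the integral of the Gaussian density against this Hessian. Thus $J$ is symmetric and positive semidefinite. Since $\xi^\top\nabla h(\xi)=h(\xi)$, its trace is $m$. Hence $0\le\mathrm{Tr}(J^2)\le m^2$.

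Expanding $\bar h$ and using the independence of the two pairs gives
$$\mathbb E[\bar h(\xi,\zeta)\bar h(\xi',\zeta')]=\rho\,\mathbb E[\nabla h(\xi)^\top\nabla h(\xi')]+\rho^2\,\mathrm{Tr}(J^2).$$
It therefore suffices to prove that
$$m^2\sqrt{1-\rho^2}\ \le\ D:=\mathbb E[h(\xi)h(\xi')]-\rho\,\mathbb E[\nabla h(\xi)^\top\nabla h(\xi')]\ \le\ m^2.$$

For the upper bound, let $a_j\ge0$ be the squared norm of the degree-$j$ Hermite component of $h$. Then $D=\sum_j(1-j)a_j\rho^j\le a_0=m^2$.

For the lower bound, let $\omega$ be the distributional Laplacian of $h$ multiplied by the Gaussian density. It is a nonnegative measure. For smooth Lipschitz $F$, homogeneity and integration by parts give
$$\int F\,d\omega=\mathbb E[h(\xi)F(\xi)]-\mathbb E[\nabla h(\xi)^\top\nabla F(\xi)].\tag{20}$$
Taking $F=1$ shows that $\omega$ has mass $m$. Taking $F$ to be a coordinate function shows that its first moments vanish, because $\mathbb E[h(\xi)\xi]=\mathbb E\nabla h(\xi)$.

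Now take the convex function $F(u)=\mathbb E\,h(\rho u+\sqrt{1-\rho^2}\,\zeta)$. The right side of (20) is then $D$, and Jensen's inequality gives
$$D=\int F\,d\omega\ge mF(0)=m^2\sqrt{1-\rho^2}.$$

If $k=2$, then $\omega$ is carried by the line $z_1u_1=z_2u_2$, on which $F$ is affine. Also $J$ has rank one, so $\mathrm{Tr}(J^2)=m^2$. Both estimates used for the lower bound are then equalities. ∎
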